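\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{prop}[theorem]{\bf Proposition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}
\numberwithin{equation}{section}
\def \bR {\mathbb R}
\def \bz {{\bf z}}
\def \cH {{\cal H}}

\begin{document}
\title{\bf A Short Proof of the Learning Rate for Multi-task Regularization Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gui and Zhang obtained a learning rate for multi-task regularization networks that is explicit in the sample size and in the number of tasks. We derive it from one identity, namely the optimality condition of the algorithm tested against the integral operator applied to the error. The proof needs no formula for the minimizer, no data-free model, no operator inverse, no Mercer theorem and no Bennett inequality. It gives the same rate for the same regularization parameter, with a smaller constant and fewer assumptions. It also covers the regularity exponents $0<r\le\frac12$, which Gui and Zhang left untreated.
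\end{abstract}

\section{Introduction}

A multi-task learning algorithm infers a function with $m$ components from $n$ random examples. Its learning rate describes how fast the inferred function approaches the best predictor, and how this depends on $m$. For regularization networks in a vector-valued reproducing kernel Hilbert space (RKHS) \cite{MP}, Gui and Zhang \cite{GuiZhang} proved an explicit error bound of order
$$
\log(2/\delta)\,m^{\frac{6r-1}{4r+2}}\,n^{-\frac{2r-1}{4r+2}}
$$
with confidence $1-\delta$. Here $\frac12<r\le1$ measures the regularity of the best predictor.

Their proof follows Smale and Zhou \cite{SmaleZhou}. It describes the RKHS by Mercer's theorem, solves both the algorithm and a data-free model by inverting operators, and estimates an approximation error and a sampling error separately. The random variable in the sampling error depends on the regularization parameter. Its treatment takes a variance estimate, a Bennett inequality in Hilbert spaces, and a distinction of two cases.

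The earlier work closest to ours is that of De Vito, Rosasco, Caponnetto, De Giovannini and Odone \cite{DRCDO} on single-task learning. They work directly in the $L^2$ norm and control the error by the deviations of the empirical covariance operator and of the data term. We owe this idea to them. Their argument passes through the data-free model, a perturbation identity for two operator inverses, and spectral bounds on these inverses. The approximation error then remains to be estimated. Two other elementary analyses give weaker kinds of confidence: the bound of Mourtada and Rosasco \cite{MR} is in expectation, and that of Park and Muandet \cite{PM} is polynomial in $1/\delta$. Longer arguments yield faster rates in $n$, both for one task \cite{SmaleZhou} and for several \cite{CD,LMMG}.

Our purpose is a simpler proof of the theorem in \cite{GuiZhang}, and it rests on two observations. First, the optimality condition of the algorithm, tested against the integral operator applied to the error, bounds the whole error at once when the regularity exponent is at most $\frac12$. Second, the theorem with exponent $r$ follows from this bound with exponent $r-\frac12$. So we need not estimate the error in the RKHS norm, or even show that the best predictor belongs to the RKHS. Beyond basic Hilbert space theory, the only tool is McDiarmid's inequality for real random variables.

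Section 2 fixes the setting, and Section 3 records the one property of the integral operator that we use. The learning rate is proved in Section 4.

\section{Regularization Networks with Matrix-valued Kernels}

Let $X$ be a compact metric space, and let $Y=\bR^m$ carry the Euclidean inner product $\langle\cdot,\cdot\rangle_2$ and norm $\|\cdot\|_2$. The sample $\bz=\{(x_i,y_i):1\le i\le n\}$ consists of independent draws from a probability measure $\rho$ on $X\times Y$. We assume that $\|y\|_\infty\le M$ almost surely for some $M>0$, and regard $\rho$ as a measure on $Z:=X\times[-M,M]^m$. Write $\rho_X$ for its marginal on $X$. The space $L^2_\rho(X,Y)$ of $\rho_X$-square-integrable functions has inner product $\langle\cdot,\cdot\rangle_\rho$ and norm $\|\cdot\|_\rho$. The function to be learned is
$$
f_\rho(x):=\int_Y y\,d\rho(y|x),\ \ x\in X.
$$

Let $K:X\times X\to\bR^{m\times m}$ be a nonzero continuous {\bf matrix-valued reproducing kernel}, so that $K(x,x')=K(x',x)^T$. Its RKHS $\cH_K$ is a separable Hilbert space of continuous functions from $X$ to $Y$. It contains the functions $K(\cdot,x)\xi$ and satisfies
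\begin{equation}\label{reproducing}
\langle f(x),\xi\rangle_2=\langle f,K(\cdot,x)\xi\rangle_K,\ \ f\in\cH_K,\ x\in X,\ \xi\in Y;
\end{equation}
see \cite{CDT,MP}. Put
\begin{equation}\label{constants}
\kappa:=\max_{x\in X,\ 1\le p,q\le m}\sqrt{|K_{pq}(x,x)|},\qquad a:=\sqrt m\,\kappa,\qquad b:=\sqrt m\,M.
\end{equation}
The number of tasks will enter only through $a$ and $b$. Note that $\|y\|_2\le b$ on $Z$.

Fix any orthonormal basis $\phi_1,\phi_2,\dots$ of $\cH_K$, finite or infinite, and let $e_1,\dots,e_m$ be the standard basis of $Y$. By (\ref{reproducing}) and Parseval's identity,
\begin{equation}\label{parseval}
\sum_{j\ge1}\|\phi_j(x)\|_2^2=\sum_{p=1}^m\|K(\cdot,x)e_p\|_K^2=\sum_{p=1}^mK_{pp}(x,x)\le a^2.
\end{equation}
Expanding $f\in\cH_K$ in this basis gives $\|f(x)\|_2\le a\|f\|_K$, and hence $\|f\|_\rho\le a\|f\|_K$.

For $\lambda>0$, the {\bf regularization network} is
\begin{equation}\label{network}
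f_{\bz,\lambda}:=\arg\min_{f\in\cH_K}\ \frac1n\sum_{i=1}^n\|f(x_i)-y_i\|_2^2+\lambda\|f\|_K^2.
\end{equation}
The objective is continuous and strongly convex, so it has exactly one minimizer. Its derivative there vanishes in every direction, that is,
\begin{equation}\label{optimality}
\frac1n\sum_{i=1}^n\langle f_{\bz,\lambda}(x_i)-y_i,h(x_i)\rangle_2+\lambda\langle f_{\bz,\lambda},h\rangle_K=0,\ \ h\in\cH_K.
\end{equation}
Comparison with $f=0$ in (\ref{network}) gives
\begin{equation}\label{apriori}
\lambda\|f_{\bz,\lambda}\|_K^2\le b^2.
\end{equation}
These two relations are all that we use about $f_{\bz,\lambda}$.

\section{The Integral Operator}

The regularity of $f_\rho$ is expressed through the operator
$$
(L_Ku)(x):=\int_XK(x,x')u(x')\,d\rho_X(x'),\ \ u\in L^2_\rho(X,Y).
$$
It is well known to be the adjoint of the inclusion of $\cH_K$ in $L^2_\rho(X,Y)$. We include the short verification.

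\begin{lemma}\label{adjointlemma}
For every $u\in L^2_\rho(X,Y)$, the function $L_Ku$ lies in $\cH_K$ and
\begin{equation}\label{adjoint}
\langle f,L_Ku\rangle_K=\langle f,u\rangle_\rho,\ \ f\in\cH_K.
\end{equation}
The operator $L_K$ is bounded, self-adjoint and positive on $L^2_\rho(X,Y)$, with
\begin{equation}\label{norms}
\langle L_Ku,u\rangle_\rho=\|L_Ku\|_K^2\le a^2\|u\|_\rho^2.
\end{equation}
\end{lemma}
\begin{proof}
The functional $f\mapsto\langle f,u\rangle_\rho$ on $\cH_K$ has norm at most $a\|u\|_\rho$. It is therefore represented by some $h\in\cH_K$ with $\|h\|_K\le a\|u\|_\rho$. For $x\in X$ and $\xi\in Y$,
$$
\langle h(x),\xi\rangle_2=\langle K(\cdot,x)\xi,h\rangle_K=\langle K(\cdot,x)\xi,u\rangle_\rho=\langle (L_Ku)(x),\xi\rangle_2.
$$
Thus $h=L_Ku$, which proves (\ref{adjoint}). The choice $f=L_Kv$ gives $\langle L_Kv,u\rangle_\rho=\langle L_Kv,L_Ku\rangle_K$, and the other assertions follow.
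\end{proof}

The powers $L_K^r$, $r>0$, are thus defined in the usual way. When $f_\rho\in L_K^r(L^2_\rho(X,Y))$, we write $L_K^{-r}f_\rho$ for its preimage of least norm.

\section{Proof of the Learning Rate}

\subsection{Sampling Deviation}

For $f,h\in\cH_K$, replacing the empirical mean in (\ref{optimality}) by an integral produces the defect
$$
D_\bz(f,h):=\int_Z\langle f(x)-y,h(x)\rangle_2\,d\rho-\frac1n\sum_{i=1}^n\langle f(x_i)-y_i,h(x_i)\rangle_2.
$$
We bound it with McDiarmid's inequality. The application of this inequality to the norm of an empirical mean is standard; see, for instance, \cite{STC}.

\begin{lemma}\label{mcdiarmid}\cite{McDiarmid}
Let $F$ be a measurable real function of $n$ independent random variables, and suppose that altering any one of them changes $F$ by at most $c$. Then for $0<\delta<1$, with confidence $1-\delta$,
$$
F\le E(F)+c\sqrt{\tfrac n2\log(1/\delta)}.
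$$
\end{lemma}

\begin{prop}\label{deviationprop}
Let $0<\delta<1$ and $\varepsilon:=3\sqrt{\log(2/\delta)/n}$. With confidence $1-\delta$,
\begin{equation}\label{deviation}
|D_\bz(f,h)|\le\varepsilon a\,\bigl(b^2+a^2\|f\|_K^2\bigr)^{1/2}\|h\|_K\ \ \mbox{for all }f,h\in\cH_K.
\end{equation}
\end{prop}
\begin{proof}
For $(x,y)\in Z$, set $v_0:=y/b$ and $v_j:=\phi_j(x)/a$ for $j\ge1$, and form the array
$$
\zeta(x,y):=\bigl(\langle v_j,v_k\rangle_2:\ j\ge0,\ k\ge1\bigr).
$$
By (\ref{parseval}), $\|\zeta\|_{\ell^2}^2\le\sum_{j\ge0}\|v_j\|_2^2\sum_{k\ge1}\|v_k\|_2^2\le2$. We have the absolutely convergent expansions
$$
f(x)-y=\sum_{j\ge0}c_jv_j,\qquad h(x)=\sum_{k\ge1}d_kv_k,
$$
where $c_0=-b$, $c_j=a\langle f,\phi_j\rangle_K$ and $d_k=a\langle h,\phi_k\rangle_K$. So $\langle f(x)-y,h(x)\rangle_2$ is the inner product of $\zeta(x,y)$ with the array $(c_jd_k)$, whose norm is $a(b^2+a^2\|f\|_K^2)^{1/2}\|h\|_K$. Hence (\ref{deviation}) holds as soon as
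$$
F:=\Bigl\|E(\zeta)-\frac1n\sum_{i=1}^n\zeta(x_i,y_i)\Bigr\|_{\ell^2}\le\varepsilon.
$$
Independence gives $E(F^2)\le2/n$, and altering one example changes $F$ by at most $2\sqrt2/n$. By Lemma \ref{mcdiarmid} and $\log2\ge\frac12$, with confidence $1-\delta$,
$$
\sqrt n\,F\le\sqrt2+2\sqrt{\log(1/\delta)}\le2\sqrt{\log2}+2\sqrt{\log(1/\delta)}\le\sqrt{8\log(2/\delta)}\le\sqrt n\,\varepsilon.
$$
\end{proof}

\subsection{Error Identity}

The remaining argument is deterministic.

\begin{theorem}\label{errorthm}
Suppose that $f_\rho=L_K^sg$ with $0<s\le\frac12$ and $g\in L^2_\rho(X,Y)$. If the sample satisfies (\ref{deviation}), then for every $\lambda>0$,
\begin{equation}\label{errorbound}
\|f_{\bz,\lambda}-f_\rho\|_\rho\le\frac{\varepsilon a^2b}{\lambda}+\lambda^s\|g\|_\rho.
\end{equation}
\end{theorem}
\begin{proof}
Set
$$
u:=f_{\bz,\lambda}-f_\rho,\qquad h:=L_Ku,\qquad Q:=\bigl(\|u\|_\rho^2+\lambda^{-1}\|h\|_K^2\bigr)^{1/2}.
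$$
By the definition of $f_\rho$, the integral in $D_\bz(f_{\bz,\lambda},h)$ equals $\langle u,h\rangle_\rho$. Thus (\ref{optimality}) and Lemma \ref{adjointlemma} give
$$
D_\bz(f_{\bz,\lambda},h)=\langle u,h\rangle_\rho+\lambda\langle f_{\bz,\lambda},h\rangle_K=\|h\|_K^2+\lambda\langle f_{\bz,\lambda},u\rangle_\rho.
$$
Substituting $f_{\bz,\lambda}=u+L_K^sg$ in the last term, we arrive at the identity
\begin{equation}\label{identity}
Q^2=\lambda^{-1}D_\bz(f_{\bz,\lambda},h)-\langle g,L_K^su\rangle_\rho.
\end{equation}
Each term on the right is bounded by a multiple of $Q$. For the first, (\ref{norms}) and (\ref{apriori}) yield
$$
\bigl(b^2+a^2\|f_{\bz,\lambda}\|_K^2\bigr)\|h\|_K^2\le a^2b^2\|u\|_\rho^2+a^2b^2\lambda^{-1}\|h\|_K^2=a^2b^2Q^2,
$$
so that $|D_\bz(f_{\bz,\lambda},h)|\le\varepsilon a^2bQ$ by (\ref{deviation}). For the second, apply the inequality $t^{2s}\le1+t$, $t\ge0$, to the positive operator $L_K/\lambda$. With (\ref{norms}), this gives
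$$
\|L_K^su\|_\rho^2\le\lambda^{2s}\bigl(\|u\|_\rho^2+\lambda^{-1}\langle L_Ku,u\rangle_\rho\bigr)=\lambda^{2s}Q^2.
$$
Therefore $Q^2\le(\varepsilon a^2b/\lambda+\lambda^s\|g\|_\rho)\,Q$. Since $\|u\|_\rho\le Q$, the bound (\ref{errorbound}) follows.
\end{proof}

\subsection{Final Learning Rate}

It remains to lower the exponent by $\frac12$ and insert the regularization parameter of \cite{GuiZhang}.

\begin{theorem}\label{mainthm}
Let $\bz$ consist of $n$ independent draws from $\rho$, and assume that
\begin{itemize}
\item $K$ is a continuous matrix-valued reproducing kernel on the compact metric space $X$,
\item $\|y\|_\infty\le M$ almost surely,
\item $f_\rho\in L_K^r(L^2_\rho(X,Y))$ for some $\frac12<r\le1$.
\end{itemize}
Put $R:=\|L_K^{-r}f_\rho\|_\rho$ and choose
\begin{equation}\label{lambda}
\lambda=\Bigl(\frac{3\kappa Mm}{R\sqrt n}\Bigr)^{\frac2{2r+1}}.
\end{equation}
Then for every $0<\delta<1$, with confidence $1-\delta$,
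\begin{equation}\label{rate}
\|f_{\bz,\lambda}-f_\rho\|_\rho\le\Bigl(1+\sqrt{\log(2/\delta)}\Bigr)\,\kappa\,(3\kappa M)^{\frac{2r-1}{2r+1}}\,R^{\frac2{2r+1}}\,m^{\frac{6r-1}{4r+2}}\Bigl(\frac1n\Bigr)^{\frac{2r-1}{4r+2}}.
\end{equation}
In particular, (\ref{rate}) holds with $4\log(2/\delta)$ in place of $1+\sqrt{\log(2/\delta)}$.
\end{theorem}

If $R=0$, then (\ref{lambda}) is read as $\lambda=\infty$ and $f_{\bz,\lambda}=0=f_\rho$. We may therefore suppose that $R>0$.

\medskip
\begin{proof}
Take $s:=r-\frac12\in(0,\frac12]$ and $g:=L_K^{1/2}L_K^{-r}f_\rho$. Then $f_\rho=L_K^sg$, and $\|g\|_\rho\le aR$ by (\ref{norms}). As $ab=\kappa Mm$, the choice (\ref{lambda}) means that $3ab/(\lambda\sqrt n)=\lambda^sR$. By Proposition \ref{deviationprop} and Theorem \ref{errorthm}, with confidence $1-\delta$,
$$
\|f_{\bz,\lambda}-f_\rho\|_\rho\le\frac{3a^2b\sqrt{\log(2/\delta)}}{\lambda\sqrt n}+a\lambda^sR=\Bigl(1+\sqrt{\log(2/\delta)}\Bigr)\,\kappa\sqrt m\,R\,\Bigl(\frac{3\kappa Mm}{R\sqrt n}\Bigr)^{\frac{2r-1}{2r+1}}.
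$$
This is (\ref{rate}), because $\frac12+\frac{2r-1}{2r+1}=\frac{6r-1}{4r+2}$. The last assertion holds since $\log(2/\delta)\ge\frac12$ and $1+\sqrt t\le4t$ for $t\ge\frac12$.
\end{proof}

With the factor $4\log(2/\delta)$, Theorem \ref{mainthm} is the main theorem of \cite{GuiZhang}, with the same regularization parameter. Four hypotheses made there have not been used: that $K$ is universal, that $\rho_X$ is non-degenerated, that $\kappa\ge1$, and that $\log(2/\delta)\ge1$. The proof in \cite{GuiZhang} passes through a bound on $\|f_{\bz,\lambda}-f_\rho\|_K$. That intermediate bound is not part of the theorem, and the present argument neither needs nor yields it.

We close with the range $0<r\le\frac12$, which the method of \cite{GuiZhang} does not reach. Here Theorem \ref{errorthm} applies directly, with $s=r$ and $g=L_K^{-r}f_\rho$. For $\lambda=\bigl(3a^2b/(R\sqrt n)\bigr)^{1/(r+1)}$ it gives, with confidence $1-\delta$,
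$$
\|f_{\bz,\lambda}-f_\rho\|_\rho\le\Bigl(1+\sqrt{\log(2/\delta)}\Bigr)(3\kappa^2M)^{\frac r{r+1}}\,R^{\frac1{r+1}}\,m^{\frac{3r}{2r+2}}\Bigl(\frac1n\Bigr)^{\frac r{2r+2}}.
$$
This order in $n$ is not new. For one task, the term of order $1/(\lambda\sqrt n)$ in (\ref{errorbound}) already appears in \cite{DRCDO}, and sharper rates can be found in \cite{LMMG,SmaleZhou}. What the identity (\ref{identity}) provides is one short argument for all $0<r\le1$, every continuous matrix-valued kernel and every sample size.

\end{document}
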